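# APPROXIMATION SCHEMES FOR SCREEN LAYOUTS WITH FAT ITEMS OF FEW FORMATS, ON PRESCRIBED OR FREE CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screen layout assigns media items to center points so that they fit the screen without overlapping. González et al. proved that maximizing the covered area is NP-hard, and proposed four generalizations: profits, conflict sets, mixed shapes, and centers that do not form a grid. In this paper, a deterministic polynomial-time approximation scheme is given for all four together, on any polygonal screen with holes. It requires disjoint conflict sets and fat convex items from a bounded number of formats, a format being a family of shapes nested under inclusion. The candidate centers may be any explicitly listed set. For polygonal items they may also be left free, because we prove that a computable set of polynomially many centers retains a $1-\varepsilon$ fraction of the optimum. No item is shrunk and the screen is not enlarged. In particular, packing weighted axis-parallel squares of arbitrary sizes into a polygon with holes admits an approximation scheme.

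**Mathematics Subject Classification.** 90C27, 68W25, 52C15.

*Keywords.* Screen layout planning, geometric knapsack, approximation scheme.

## 1. INTRODUCTION

The layout of a multimedia application determines which videos, pictures and advertisements are shown, and where. González et al. [14] modeled its design as the *Application Screen Layout Optimization Problem* (ASLOP). Rectangles are chosen from a given set and centered at grid points, so as to cover as much of a rectangular screen as possible. They proved NP-hardness and gave two integer programs and a metaheuristic. None of these is known to find a near-optimal layout in polynomial time.

Their paper ends with four generalizations: items may have arbitrary profits, competing brands may exclude each other, rectangles may be mixed with circles, and the centers need not form a grid. We study them together, on a screen from which reserved areas may have been cut out.

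#### GENERALIZED SCREEN LAYOUT PROBLEM (GSLP)

- **Input:** A compact polygonal region $R$ (the screen), possibly with holes and several components; a set $M$ of $n$ items, item $i$ having a profit $p_i\ge0$ and a shape $K_i$, which is a convex polygon or a disk centered at the origin; a partition of $M$ into conflict sets; and a set $C$ of candidate centers.
- **Goal:** Find a set of pairs $(i,c)\in M\times C$ of maximum total profit, using at most one item of each conflict set, such that the sets $c+K_i$ lie in $R$ and have pairwise disjoint interiors.

A feasible set of pairs is a *layout*, and OPT is the optimal profit. Numbers are rational and written in binary. The centers are *listed* if $C$ is a finite set given point by point, as in the integer programs of [14]. They are *free* if $C=\mathbb R^2$.

The *size* $s_i$ of an item is the side of the smallest axis-parallel square centered at the origin that contains $K_i$. The item is *$\rho$-fat* if $K_i$ contains the concentric square of side $s_i/\rho$. Disks are 2-fat, and centered axis-parallel rectangles of aspect ratio at most $\rho$ are $\rho$-fat. A *format* is a set of items whose shapes are totally ordered by inclusion. For example, 16:9 videos, 4:3 pictures, square icons and round logos, all of arbitrary sizes, make up four formats.

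We prove the following for fixed $k$, $\rho$ and $\varepsilon$.

1. With listed centers and $\rho$-fat items of at most $k$ formats, GSLP has a polynomial-time approximation scheme (PTAS). That is, a layout of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time (Theorem 3.7).
2. For $\rho$-fat polygonal items of any number of formats, free centers can be replaced by a computable list of polynomially many centers, losing an $\varepsilon$ fraction of the profit (Theorem 4.3).
3. Consequently, GSLP with free centers has a PTAS for $\rho$-fat polygonal items of at most $k$ formats (Theorem 4.4).

The text is organized as follows. Section 1.1 reviews related work, and Section 2 shows limits on what can be achieved. Section 3 treats listed centers and Section 4 treats free centers. Section 5 concludes.

### 1.1. Motivation and related works

GSLP combines two difficulties. The available room is irregular, as in geometric independent set problems, and each item may go anywhere but only once, as in knapsack problems.

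When each object comes with its own fixed position, approximation schemes for fat objects are due to Hochbaum and Maass [15], Erlebach et al. [12] and Chan [7]. Their dynamic programs do not limit how often an item is used.

When the container is a box and positions are free, schemes are known for weighted squares [17], for hypercubes [16], for spheres and certain fat polygons [1], and for rectangles whose profit is their area [3]. Chagas et al. [6] treat several identical boxes, slightly enlarged unless the items are spheres, with a constant number of conflict constraints. For polygons with holes, a recent efficient scheme packs equal squares [19]. We know of no earlier PTAS for weighted squares of different sizes in a polygon with holes, or for such squares on prescribed centers.

On the choice of centers, the classical normal patterns [9] list all sums of item widths and all sums of item heights. They are exponentially many in general, and they do not apply to slanted boundaries.

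Several of our tools are borrowed. Section 3.1 adapts the guessing technique of Chekuri and Khanna [8] and linear grouping [13]. The shifted quadtree of Section 3.2 is Chan's [7], and Lemma 4.1 is a form of a theorem of Dvořák and Sereni [11].

Section 3.3 adds $O(\log n)$ counters to a dynamic program. Storing them, even rounded as in [20], takes superpolynomial time. The rounding of Bamas et al. [2] accepts many more side constraints, but loses more than a constant factor. We use prices instead, in the spirit of Blackwell's approachability theorem [5].

## 2. COMPUTATIONAL COMPLEXITY

Known hardness results show that the conflict sets and the shapes must be restricted somehow, and that the exponent of the running time must depend on $\varepsilon$.

**Theorem 2.1.**

*(a) If conflict sets may overlap, no polynomial-time constant-factor approximation exists unless P = NP, even for equal squares.*

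*(b) For arbitrary rectangles and free centers, GSLP has no PTAS unless P = NP, even when profit equals area.*

*(c) For equal squares and listed centers, GSLP has no scheme running in time $f(\varepsilon)$ times a fixed polynomial, unless FPT = W[1].*

*Proof.* (a) Given a graph, take one square per vertex, one conflict set per edge, and room for all squares. This encodes maximum independent set, which has no such approximation [21].

(b) Consider an instance of two-dimensional bin packing with optimum $b$, found by trying all values. Let $R$ consist of $b$ disjoint unit squares. A PTAS leaves out rectangles of total area at most $\varepsilon b$. These fit in shelves of total height at most $2\varepsilon b+1$ [10], hence in $4\varepsilon b+3$ further bins. This is an asymptotic PTAS for two-dimensional bin packing, which does not exist unless P = NP [4].

(c) Maximum independent set of axis-parallel unit squares has no such scheme unless FPT = W[1] [18]. Enlarge the squares slightly so that no two merely touch, and list their centers on a large screen. $\square$

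## 3. TOOLS TO SOLVE GSLP WITH LISTED CENTERS

From now on, $k$ and $\rho$ are fixed integers, $\varepsilon\le1/2$ is a fixed power of $1/2$, and logarithms are binary. Subsection 3.1 reduces the items to $O(\log n)$ types. Subsection 3.2 describes packings by a dynamic program that ignores how many copies of each type exist. Subsection 3.3 accounts for these numbers, and Subsection 3.4 combines the parts.

### 3.1. Reduction to few types

A *menu* is a list of types $\tau=1,\dots,m$. Type $\tau$ has a shape $K_\tau$ taken from the input, a profit $p_\tau$, and $n_\tau\ge1$ items whose shapes lie in $K_\tau$ and whose profits are at least $p_\tau$. All items of a menu must belong to distinct conflict sets.

The *value* of the menu is $\sum_\tau n_\tau p_\tau$. The menu is *realizable* if $n_\tau$ copies of every $K_\tau$ can be centered simultaneously at points of $C$, inside $R$ and without overlap.

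**Lemma 3.1.** *For items of at most $k$ formats, one can compute in polynomial time a list of menus with $m=O(\log n)$ types each, one of which is realizable and has value at least $(1-5\varepsilon)\mathrm{OPT}$.*

*Proof.* Discard the items that fit nowhere, so that the largest profit satisfies $p_{\max}\le\mathrm{OPT}$. We may assume $p_{\max}>0$. Put $\bar p_q=p_{\max}(1+\varepsilon)^{-q}$ for $q=0,\dots,q_0$, where $q_0=O(\log n)$ is the first index with $\bar p_{q_0}\le\varepsilon p_{\max}/n$. Discard the items of profit below $\bar p_{q_0}$, and round the other profits down to these values. The new optimum $\mathrm{OPT}'$ is at least $(1-2\varepsilon)\mathrm{OPT}$.

Class $(f,q)$ consists of the items of format $f$ and profit $\bar p_q$. In each class keep only a smallest item of each conflict set, which does not change the optimum. Rank the class by inclusion, starting from the smallest shape.

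Fix an optimal layout. Let $N_q$ be its number of items of profit at least $\varepsilon\bar p_q$. Let $\nu_q$ be $N_q$ rounded up to a power of two, with $\nu_q=0$ if $N_q=0$. An item of profit $p$ is counted only when $\bar p_q\le p/\varepsilon$, so summing a geometric series gives

$$\sum_q\nu_q\bar p_q\le 4\,\mathrm{OPT}'/\varepsilon^2. \tag{3.1}$$

Let $D\ge4k/\varepsilon^3$ be a constant power of two. We modify the layout in three steps.

*Step 1: small ranks.* Suppose that the layout uses an item $i$ of class $(f,q)$ with rank above $\nu_q$. The first $\nu_q$ items of this class lie in $\nu_q$ other conflict sets. At most $\nu_q-1$ other items of the layout have profit at least $\varepsilon\bar p_q$, so one of these conflict sets contributes no such item.

Replace $i$ by the class item of that set, at the same center, and delete the cheaper item of that set if one is used. This loses at most $\varepsilon\bar p_q$. Each original item is replaced at most once, so the total loss is at most $\varepsilon\,\mathrm{OPT}'$.

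*Step 2: few shapes.* Put $\Delta_q=\max(1,\nu_q/D)$. Cut the first $\nu_q$ ranks of class $(f,q)$, or the whole class if it is shorter, into at most $D$ consecutive blocks of $\Delta_q$ items. The last block may be smaller. Each block is a type, with profit $\bar p_q$ and the shape of its last item.

If $\Delta_q>1$, list the used items of the class by increasing rank. Move each one to the center of the item $\Delta_q$ places later, and delete the last $\Delta_q$ items, or all of them if there are fewer. Every remaining item can now be enlarged to the shape of its type. By (3.1), the loss is at most $k\sum_q\bar p_q\nu_q/D\le\varepsilon\,\mathrm{OPT}'$.

*Step 3: few counts.* Delete items until the count of every type in class $(f,q)$ is a multiple of $\max(1,\nu_q/D^2)$. A class loses at most $\nu_q/D$ items, so the loss is again at most $\varepsilon\,\mathrm{OPT}'$. Each count now has at most $D+1$ possible values.

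The sequence $(\nu_q)$ is nondecreasing, has $O(\log n)$ terms and takes $O(\log n)$ possible values. Hence there are $2^{O(\log n)}$ such sequences. Each defines at most $kD(q_0+1)=O(\log n)$ types and polynomially many count vectors.

For each choice, a bipartite flow between types and conflict sets selects the required items, if they exist. Types with count zero are dropped. The choice corresponding to the modified layout gives the claimed menu. $\square$

### 3.2. Dynamic programming formulation

Let $J\ge2/\varepsilon$ be an odd constant. For a shift $r\in\{0,\dots,J-1\}$ and a power of two $\ell\le1$, the *cells* of side $\ell$ are the closed squares of the grid $(r/J,r/J)+\ell\mathbb Z^2$. For a fixed shift, any two cells are nested or have disjoint interiors.

Consider an open axis-parallel square of side $s\le1/J$, and let $\ell\in[Js,2Js)$ be a power of two. Its *home* is the cell of side $\ell$ that contains it, if there is one. The bound on $s$ can always be met by scaling the instance.

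**Lemma 3.2.** *(a) For any finite weighted family of such squares, some shift gives homes to at least a $1-\varepsilon$ fraction of the weight.*

*(b) At most $\rho^2(\ell/s+2)^2$ non-overlapping $\rho$-fat items of size at least $s$ meet an axis-parallel square of side $\ell$.*

*Proof.* (a) Since $J$ is odd, the numbers $r/J$ run modulo $\ell$ through all multiples of $\ell/J$. An open interval of length at most $\ell/J$ contains at most one such multiple. Thus each square lacks a home for at most two shifts, and we average over the shifts.

(b) Contract each item to size $s$ towards one of its points in the square. By convexity, the copies do not overlap. Each has area at least $(s/\rho)^2$, and all lie in one square of side $\ell+2s$. $\square$

A *program* consists of states, a start state, and rules. A rule is either a binary rule $A\to(A',A'')$ or a leaf rule $A\to\sigma$, where $\sigma$ is a label. No state may lead back to itself.

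A *derivation* from $A$ is a binary tree obtained by choosing a rule for $A$ and, if that rule is binary, derivations from $A'$ and $A''$. Derivations begin at the start state unless stated otherwise. The *size* of a program is its number of states and rules, plus a bound $\nu$ on the number of leaves of a derivation.

Given a menu, a *slot* is a pair $(\tau,c)$ with $c\in C$ and $c+K_\tau\subseteq R$.

**Lemma 3.3.** *For $\rho$-fat items, one can build in polynomial time $J$ programs whose leaves are slots or blanks, with the following properties. The slots of any derivation are pairwise non-overlapping. For every weighted set of non-overlapping slots, some program derives a subset with at least a $1-\varepsilon$ fraction of the weight.*

*Proof.* Fix a shift, and keep the slots whose open bounding squares have homes. The homes form a forest under inclusion, to which we add the whole plane as a root.

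A state is a pair $(Q,B)$. Here $Q$ is a node of this tree, and $B$ is a set of non-overlapping slots that meet $Q$ and whose homes strictly contain $Q$. The start state is the root with $B=\emptyset$.

A rule chooses a set $B_0$ of slots with home $Q$ such that $B\cup B_0$ is non-overlapping. It outputs $B_0$. For each child $Q'$ of $Q$, it continues with the state formed by $Q'$ and the slots of $B\cup B_0$ that meet $Q'$.

Lemma 3.2(b) gives $|B\cup B_0|\le\rho^2(2J+2)^2$, so there are polynomially many states and rules. Auxiliary states and blank leaves put the rules in binary form.

Two overlapping slots have nested homes. If the homes differ, the slot with the larger home is passed down to the smaller home. In either case the overlap is detected. Conversely, every non-overlapping set of kept slots is derivable. Lemma 3.2(a) completes the proof. $\square$

### 3.3. Counting by prices

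Suppose that each leaf label $\sigma$ carries a vector $\mu(\sigma)\in\mathbb Q_{\ge0}^m$. Let $\mu(T)$ be the sum of these vectors over the leaves of a derivation $T$. Given weights $w_j\ge0$ with sum $W$, put

$$F(T)=\sum_{j=1}^m w_j\min\{1,\mu_j(T)\}.$$

**Proposition 3.4.** *A derivation $T$ with $F(T)\ge\max F-6\varepsilon W$ can be found deterministically in time $(1/\varepsilon)^{O(m)}$ times a polynomial in the size of the program and the length of the data.*

The proof uses a game. A *builder* cuts each counter $j$ into boundedly many pieces and claims an amount for each piece. An *adversary* tests the claims by setting prices. Prices control only expected amounts, so the adversary may also stop a piece. This prevents claims from being met by rare, very large deliveries.

#### 3.3.1. Annotated program

Put
$$L=12/\varepsilon,\qquad a=\varepsilon^4/2^{13},\qquad u=\varepsilon a.$$
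Cap all entries of $\mu(\sigma)$ at 1. Replace each leaf by a complete binary tree with $1/a$ leaves, each carrying $a\mu(\sigma)$. This preserves $F$ and makes all entries at most $a$. From now on, $\nu$ refers to the new program.

Let $H$ be the number of states. Give each state a height in $\{1,\dots,H\}$ that strictly decreases along binary rules.

An *annotated state* is a tuple $\alpha=(A,b,t,e)$, where $A$ is a state and, for each $j$:

- $b_j\in\{0,\dots,1/u\}$ is the total claim made at or below $\alpha$, in units of $u$;
- $t_j\in\{0\}\cup\{1/\varepsilon,\dots,2/\varepsilon\}$ is the claim of the piece starting at $\alpha$, with $t_j=0$ if none starts there;
- $e_j\ge0$ is an integer, which defines the *scale* $d_j=4a2^{-e_j}$.

We allow only those vectors $e$ for which some integer $z\in[0,\log(4\nu)]$ satisfies

$$e_j\le z\ \text{ for all } j,\qquad \sum_j(z-e_j)\le m\log(4/a). \tag{3.2}$$

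For each $z$ there are at most $\binom{m+m\log(4/a)}{m}=(1/\varepsilon)^{O(m)}$ such vectors.

A leaf rule of $A$ is allowed at $\alpha$ if $b=t$. A binary rule of $A$ may lead to annotated states $\alpha',\alpha''$ if $b=t+b'+b''$ and the following conditions hold for every $j$:

- A child at which no piece of $j$ starts has $j$-th exponent at least $e_j$.
- If no piece of $j$ starts at either child, one child has $j$-th exponent at least $e_j+1$.

Annotated states without a derivation are removed, together with the rules leading to them.

#### 3.3.2. The game

A *position* is a triple $P=(\alpha,i,\lambda)$, with a step $i\in\{1,\dots,2m+1\}$ and prices $\lambda\in\{0,\varepsilon,2\varepsilon,\dots,1\}^m$. The steps at $\alpha$ are played in order.

- *Step $j\le m$ (pricing).* If $t_j>0$, the adversary chooses a new price $\lambda_j$ and the builder pays $w_j\lambda_jt_ju$. Otherwise nothing happens.
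- *Step $m+j$ (stopping).* The adversary either continues or stops $j$. To stop, it pays the builder $w_j\lambda_jd_j$ and then sets $\lambda_j=0$.
- *Step $2m+1$ (building).* The builder chooses an allowed rule. At a leaf, it receives $\sum_jw_j\lambda_j\min\{\mu_j(\sigma),d_j\}$. After a binary rule, play continues from both $(\alpha',1,\lambda)$ and $(\alpha'',1,\lambda)$, and the payoffs add.

Let $\operatorname{val}(P)$ be the net payoff that the builder can guarantee. Backward induction computes all these values within the claimed time.

**Lemma 3.5.** *Some annotation $\alpha$ of the start state satisfies $\operatorname{val}(\alpha,1,0)\ge0$ and $\sum_jw_jub_j\ge\max F-2\varepsilon W$.*

*Proof.* Take an optimal derivation $T^*$. Scale down its leaf vectors coordinatewise to vectors $\mu^*$ whose totals are $c_j^*=\min\{1,\mu_j(T^*)\}$.

Define $y_j(v)$ from the leaves upwards, and say that $j$ is *cut* at $v$ if $y_j(v)\ge a$. At a leaf, $y_j(v)$ is the $j$-th entry of $\mu^*$. At an inner node, it is the sum of $y_j$ over the children at which $j$ is not cut. Thus $y_j(v)<2a$.

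Put $t_j(v)=\lfloor y_j(v)/u\rfloor$ where $j$ is cut, and $t_j(v)=0$ elsewhere. Let $b_j(v)$ be the sum of $t_j$ over the subtree of $v$. At the root,
$$1\ge ub_j\ge(1-\varepsilon)(c_j^*-a)\ge c_j^*-2\varepsilon.$$

Let $\zeta(v)$ be the sum of $\frac1\nu+\frac1m\sum_j\mu^*_j$ over the leaves below $v$, so that $1/\nu\le\zeta(v)\le2$. Define
$$x_j(v)=y_j(v)+a\zeta(v)\le4a,\qquad e_j(v)=\left\lfloor\log\frac{4a}{x_j(v)}\right\rfloor .$$
Then $d_j\ge y_j(v)$. The values $x_j$ of the uncut children sum to at most $x_j(v)$, which gives both conditions on the exponents.

For (3.2), take $z=\lfloor\log(4/\zeta(v))\rfloor$. We have $0\le z-e_j\le1+\log\bigl(x_j/(a\zeta)\bigr)$ and $\sum_jx_j\le2m\zeta$. Concavity of the logarithm now gives (3.2).

Let the builder follow this annotated derivation. We show by induction that, from the building step at $v$, it gains at least $\sum_jw_j\lambda_jy_j(v)$. This is clear at a leaf.

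Stopping cannot reduce this guarantee, since $d_j\ge y_j(v)$. At a cut, the payment for $j$ is covered because $t_ju\le y_j(v)$. So from step 1 at $v$, the builder gains at least the same sum restricted to the uncut counters. Adding over the two children gives the claim at their parent. With initial prices zero, the guarantee at the root is nonnegative. $\square$

#### 3.3.3. A randomized adversary

Fix an optimal rule for the builder at every position. We design a randomized adversary whose choice depends only on the position, with independent randomness at different moves.

A pricing move with $t_j>0$ *opens a piece* of $j$. In a play from $P$, the *current piece* of $j$ consists of the moves that are not at or below such an opening. A leaf *delivers* $\min\{\mu_j(\sigma),d_j\}$ to $j$ if $\lambda_j>0$, and nothing otherwise. Stopping $j$ *refunds* $d_j$.

Let $X_j$ and $Y_j$ be the total delivery and refund in the current piece. Write $\bar X_j,\bar Y_j$ for their means, and put $V_j=\mathbb E X_j^2$.

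The *shortfall* of an opening is the positive part of $t_ju$ minus the expected delivery plus refund of the new piece. The expectation includes the choice of the price. Let $S_j$ be the sum of the shortfalls of $j$ in the play.

Finally, let $B$ be the sum of $w_jt_ju$ over all openings in the play. Because $b=t+b'+b''$, this number is determined by $P$.

For an annotated state of height $h$ and a counter $j$, write

$$\theta=La(3/4)^{e_j},\quad \kappa=\frac{3d_j}{\theta}=\varepsilon(2/3)^{e_j},\quad \theta^-=\Bigl(1+\frac{h-1}H\Bigr)\theta,\quad \theta^+=\Bigl(1+\frac hH\Bigr)\theta .$$

**Lemma 3.6.** *One can compute an adversary, whose probabilities are multiples of $1/Z$ with $Z=4LH/\varepsilon$, such that every position $P=(\alpha,i,\lambda)$ satisfies*

$$\Phi(P):=\sum_jw_j\lambda_j(\bar X_j+\bar Y_j)-\sum_jw_j\,\mathbb ES_j+2\varepsilon B\ \ge\ \operatorname{val}(P), \tag{3.3}$$

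*and, for every $j$,*

$$\bar Y_j\le\kappa\bar X_j,\qquad V_j\le16\theta\bar X_j, \tag{3.4}$$

$$\bar X_j\le\theta^+\qquad\text{if } i\le m+j, \tag{3.5}$$

$$\bar X_j\le2\theta^-,\qquad \bar Y_j\le\kappa(2\bar X_j+\theta^-)/3\qquad\text{if } i>m+j. \tag{3.6}$$

*Proof.* We use backward induction. Inequalities (3.4)–(3.6) are linear in $(\bar X_j,\bar Y_j,V_j)$. They are therefore preserved by every move of the adversary concerning another counter, and by a pricing step with $t_j=0$.

*Leaf rule.* Here $B=0$ and (3.3) is an equality. The other inequalities follow from $Y_j=0$ and $X_j\le d_j\le\theta$.

*Binary rule.* Both sides of (3.3) add over the children. Fix $j$ and omit it from the notation. A child that opens a piece of $j$ contributes nothing to the current piece.

By the conditions on exponents, we can name the children so that the first satisfies (3.4) with $\theta,\kappa$, and the second with $\frac34\theta,\frac23\kappa$. By (3.5), both means $\bar X',\bar X''$ are at most $\theta^-\le2\theta$. The two subplays are independent, so
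$$\bar Y\le\kappa\bar X'+\tfrac23\kappa\bar X''=\kappa(2\bar X+\bar X')/3,$$
$$V=V'+V''+2\bar X'\bar X''\le16\theta\bar X'+12\theta\bar X''+4\theta\bar X''=16\theta\bar X .$$
This proves (3.4) and (3.6).

*Stopping move for $j$.* Let $(\bar X,\bar Y,V)$ be the moments after continuing. If $\bar X\le\theta^+$, the adversary continues. In particular, it never stops at price zero.

Otherwise it continues with probability $q$, the least multiple of $1/Z$ such that $q\bar X\ge\theta^-$. The new moments are $q\bar X$, $q\bar Y+(1-q)d_j$ and $qV$. Since $\bar X\le4\theta$, we have $q\bar X\le\theta^-+4\theta/Z\le\theta^+$. By (3.6) and $q\bar X\ge\theta^-\ge\theta$,
$$q(\kappa\bar X-\bar Y)\ge\frac{q\kappa(\bar X-\theta^-)}3\ge\frac{q\kappa(1-q)\bar X}3\ge\frac{(1-q)\kappa\theta}3=(1-q)d_j .$$
So (3.4) and (3.5) hold.

Let $P_c$ and $P_s$ be the positions after continuing and after stopping. Then $\Phi(P)$ is a convex combination of $\Phi(P_c)$ and $\Phi(P_s)+w_j\lambda_jd_j$. Both are at least $\operatorname{val}(P)$, which gives (3.3).

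*Opening of a piece of $j$.* The current piece of $j$ is empty, so only (3.3) needs proof. Let $P_\pi$ be the position after choosing price $\pi$, and put
$$G(\pi)=t_ju-\bar X_j(P_\pi)-\bar Y_j(P_\pi).$$
We have $\Phi(P_\pi)\ge\operatorname{val}(P_\pi)\ge\operatorname{val}(P)+w_j\pi t_ju$. Hence a random price $\pi$ yields
$$\Phi(P)\ge\operatorname{val}(P)+w_j\Bigl(\mathbb E[\pi G(\pi)]+2\varepsilon t_ju-\max\{0,\mathbb EG(\pi)\}\Bigr).$$
It suffices to make the bracket nonnegative. If $G(1)\ge0$, choose $\pi=1$.

Otherwise, since $G(0)=t_ju>0$, some price $\pi_0$ satisfies $G(\pi_0)\ge0>G(\pi_0+\varepsilon)$. Choose $\pi_0$ with probability $q$, and $\pi_0+\varepsilon$ otherwise. Take for $q$ the least multiple of $1/Z$ that makes $\bar G=\mathbb EG(\pi)$ nonnegative.

By (3.4) and (3.5), $G$ takes values in $[t_ju-4La,\,t_ju]$. Thus $\bar G\le4La/Z\le\varepsilon a\le\varepsilon t_ju$. Moreover,
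$$\mathbb E[\pi G(\pi)]=(\pi_0+\varepsilon)\bar G-\varepsilon qG(\pi_0)\ge-\varepsilon t_ju .$$
The bracket is therefore nonnegative. $\square$

#### 3.3.4. Extracting a derivation

*Proof of Proposition 3.4.* Among the annotations of the start state with $\operatorname{val}(\alpha,1,0)\ge0$, choose one maximizing $\sum_jw_jb_j$. Play from $(\alpha,1,0)$ against the adversary of Lemma 3.6, and let $T$ be the resulting derivation. Since $B\le W$, inequality (3.3) gives

$$\sum_jw_j\,\mathbb ES_j\le2\varepsilon W. \tag{3.7}$$

For each opened piece of $j$, its *deviation* is its delivery minus its expected delivery at the opening. Let $\xi_j$ be the sum of these deviations.

By (3.4), the expected refund of a piece is at most $\varepsilon$ times its expected delivery. So the expected delivery is at least $(1-\varepsilon)t_ju$ minus the shortfall. Summing over the pieces and using $ub_j\le1$, we obtain

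$$\min\{1,\mu_j(T)\}\ge ub_j-\varepsilon-S_j-|\xi_j|. \tag{3.8}$$

The deviations of different pieces of $j$ are uncorrelated. To see this, index the pieces by the left-right addresses of their opening nodes, with deviation zero at addresses where none opens. Take distinct addresses $v,v'$, named so that $v$ is not below $v'$.

If a piece opens at $v'$, the piece of $v$ has no leaf below $v'$. Condition on all random choices outside the subplay beginning with that opening. The deviation at $v$ is then fixed, while the deviation at $v'$ has mean zero.

Each piece claims at least $a$, so there are at most $1/a$ pieces of $j$. By (3.4) and (3.5), the delivery of each has conditional second moment at most $32L^2a^2$. Therefore $\mathbb E\xi_j^2\le32L^2a\le\varepsilon^2$.

Put $\Psi=\sum_jw_j\bigl(S_j+\xi_j^2/(2\varepsilon)\bigr)$. By (3.7), $\mathbb E\Psi\le\frac52\varepsilon W$. Lemma 3.5, inequality (3.8) and $|\xi_j|\le\varepsilon/2+\xi_j^2/(2\varepsilon)$ give
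$$F(T)\ge\max F-\tfrac72\varepsilon W-\Psi .$$

It remains to find a play with $\Psi\le\mathbb E\Psi$. Both $S_j$ and $\xi_j$ are sums of increments attached to moves, so backward induction computes their first two moments from every position. The unfinished branches of a partial play are independent. We can thus compute the conditional expectation of $\Psi$, and fix the random moves one at a time without increasing it.

Every branch has at most $(2m+1)H$ moves, and all probabilities are multiples of $1/Z$. Hence all moments have denominators dividing a common number of polynomial length. $\square$

### 3.4. The approximation scheme

**Algorithm 1:** Layout on listed centers.

```
1  for each menu of Lemma 3.1 do
2      for each program of Lemma 3.3 do
3          give each slot of type τ the vector with 1/n_τ in
           coordinate τ and 0 elsewhere; give blanks the zero vector
4          set w_τ = n_τ p_τ and compute T by Proposition 3.4
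5          for each τ, fill slots of type τ in T with the items of
           type τ, until the slots or the items run out
6  return the most profitable layout found
```

**Theorem 3.7.** *For fixed $k$ and $\rho$, GSLP with listed centers and $\rho$-fat items of at most $k$ formats has a deterministic PTAS.*

*Proof.* Line 5 always produces a layout, and its profit is at least $F(T)$. Consider the realizable menu of Lemma 3.1, whose value is $W\ge(1-5\varepsilon)\mathrm{OPT}$. By Lemma 3.3, some program has $\max F\ge(1-\varepsilon)W$. Proposition 3.4 then gives profit at least $(1-7\varepsilon)W$, and so at least $(1-12\varepsilon)\mathrm{OPT}$.

Since $m=O(\log n)$, the running time is polynomial. Rescaling $\varepsilon$ finishes the proof. $\square$

## 4. CHOICE OF THE CENTERS

In this section the centers are free and the shapes are polygons. The position of an item may then depend exactly on a long chain of items that touch each other and the boundary. We show that, after a small loss, every position depends on only a bounded number of input numbers.

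### 4.1. Short chains of dependence

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a root-to-leaf path. The next lemma follows [11], and we include its proof.

**Lemma 4.1.** *Let $G$ be a chordal graph with nonnegative vertex weights and cliques of size at most $\beta+1$, and let $g\ge2$ be an integer. After deleting at most a $\beta/g$ fraction of the weight, $G$ has an elimination forest of depth at most $g^\beta$.*

*Proof.* We use induction on $\beta$, the case $\beta=0$ being trivial. Assume that $G$ is connected, and take its breadth-first layers from one vertex.

Each layer has cliques of size at most $\beta$. Indeed, contracting all earlier layers gives a vertex adjacent to the whole layer, and contraction does not increase treewidth.

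Moreover, for each component of the layers after a given layer, its neighbors in that layer form a clique. Otherwise, two nonadjacent neighbors would be joined by a shortest path through the component and by a shortest path through the earlier layers. These paths would form an induced cycle of length at least four.

Delete the lightest residue class of layers modulo $g$, and apply the induction hypothesis inside each remaining layer. This loses at most a $1/g+(\beta-1)/g$ fraction of the weight.

Process each band of consecutive remaining layers from last to first. A component of the part already processed attaches to a clique of the preceding layer. That clique lies on one root-to-leaf path of the layer's forest, so we hang the component's tree below its deepest vertex. If the clique is empty, the tree stays separate. The resulting depth is at most $g\cdot g^{\beta-1}$. $\square$

Call a number *$c$-simple* if it is the value of an expression with at most $c$ operations $+,-,\times,\div$. The operands must be vertex coordinates of $R$ or of the shapes, or integers of absolute value at most $4\rho n^2$. For fixed $c$, all $c$-simple numbers can be listed in polynomial time.

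**Lemma 4.2.** *Consider a system of linear inequalities with $c$-simple data and a nonempty bounded solution set. Suppose that its variables form a rooted forest of depth $t$, and that the variables of each inequality lie on one root-to-leaf path. Then it has a solution with $c'$-simple coordinates, where $c'$ depends only on $c$ and $t$.*

*Proof.* Apply Fourier–Motzkin elimination from the leaves upwards. When a variable is eliminated, every inequality containing it involves only that variable and its ancestors. Combining two such inequalities gives one on its proper ancestors. So every derived inequality arises through at most $t$ rounds of pairwise combination, and its data are expressions of bounded size.

Now assign the variables from the roots downwards, giving each its largest lower bound. Such a bound exists because the solution set is bounded. Each value is computed from one inequality and fewer than $t$ ancestor values. Induction on the depth bounds the size of its expression. $\square$

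### 4.2. A polynomial set of centers

**Theorem 4.3.** *For all $\rho$ and $\varepsilon$ there is a constant $c$ with the following property. Let $S$ be a layout of $\rho$-fat polygonal items with free centers. Then some subset of its items, with at least a $1-3\varepsilon$ fraction of its profit, has a layout in which all center coordinates are $c$-simple.*

*Proof.* Distances are measured in the maximum norm. Call the $1/\varepsilon$ largest items of $S$ *large*, or all of them if there are fewer. Let $s$ be the least size of a large item, and put $\delta=s/(\rho n)$. Any other item is *tiny* if its size is below $\delta$, and *small* otherwise. Set the tiny items aside until Step 4.

*Step 1: anchors.* Keep the large items fixed. For a small item $i$, let $F_i$ be the compact set of centers at which it lies in $R$ and overlaps no large item.

Let $O$ be an edge of $R$ or a placed large item. The interior of $x+K_i$ meets $O$ exactly when $x$ lies in the interior of the convex polygon $O-K_i$. Hence $F_i$ is a union of faces of the arrangement of the lines supporting the edges of these polygons.

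Take the component of $F_i$ containing the center $x_i$. Its lexicographically smallest point, the *anchor* of $i$, is the intersection of two nonparallel lines of the arrangement. The anchor is thus given by an affine function of the large centers, whose coefficients are $O(1)$-simple.

Process the small items one at a time. Suppose that $x_i$ is farther than $3ns$ from its anchor. A path between them in $F_i$ contains points at distances $0,3s,\dots,3(n-1)s$ from the anchor. Another small item blocks only centers at distance less than $s$ from its own, hence at most one of these $n$ points. We move $i$ to an unblocked one.

Now every small center is within $3ns$ of its anchor. It is therefore within $\delta$ of a point
$$z_i=\text{anchor}+\delta v_i,$$
where $v_i$ is an integer vector with entries of absolute value at most $4\rho n^2$. We regard $z_i$ as an affine function of the large centers.

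*Step 2: deleting long chains.* Pad each small item by adding $[-2\delta,2\delta]^2$ to it. Call two small items *close* if their padded shapes intersect. Since $\delta\le s_i$, the padded shape of $i$ lies in the open square of side $6s_i$ around $x_i$. Apply Lemma 3.2(a) to these squares, weighted by profit, and delete the items without a home.

Order the remaining small items by nonincreasing size. For an item $v$, let $\Gamma(v)$ be the set of earlier items joined to $v$ by a path of close pairs whose inner vertices are later than $v$.

All inner vertices of such a path have their padded shapes in the interior of the home of $v$. This follows along the path, because cells with intersecting interiors are nested and later items have no larger homes.

So every item of $\Gamma(v)$ has size at least $s_v$ and comes within $2\delta\le2s_v$ of that home, whose side is below $12Js_v$. Lemma 3.2(b) gives
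$$|\Gamma(v)|\le\beta:=\rho^2(12J+6)^2 .$$

Join each $v$ to all of $\Gamma(v)$. If two items belong to $\Gamma(v)$, concatenating their paths shows that they are joined too. The resulting graph is therefore chordal, has cliques of size at most $\beta+1$, and contains all close pairs.

Apply Lemma 4.1 with $g=\beta/\varepsilon$. After losing another $\varepsilon$ fraction, the close pairs have an elimination forest whose depth depends only on $\rho$ and $\varepsilon$.

*Step 3: exact positions.* Treat the centers of the large items and of the remaining small items as variables. Two convex polygons $x+K$ and $x'+K'$ have disjoint interiors exactly when $x-x'$ lies in the closed outer half-plane of some edge of $K'-K$. The same test tells when the interior of an item avoids a segment. Whenever we *separate* two objects below, we impose one such inequality that the present positions satisfy.

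1. Separate every item from every edge of $R$.
2. Separate every pair containing a large item, and every close pair of small items.
3. For each small item, require $\|x_i-z_i\|_\infty\le\delta$.
4. For each pair of small items that is not close, separate $z_i+K_i+[-\delta,\delta]^2$ from $z_j+K_j+[-\delta,\delta]^2$.

The two polygons in (4) are at present disjoint, since they lie in the padded shapes. So the system is feasible.

Every solution is a layout. Constraints (2)–(4) exclude all overlaps. The solution set is convex, and by (1) no item's interior meets the boundary of $R$ anywhere on it. Hence the items stay inside $R$. In particular, the solution set is bounded.

The inequalities in (4) involve only the large centers. Arrange the large items in a path, hang the forest of Step 2 below it, and replace each item by its two coordinates. The variables of each inequality then lie on one root-to-leaf path, the depth is bounded, and all data are $O(1)$-simple. Lemma 4.2 gives a layout whose coordinates are $c'$-simple for a constant $c'$.

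*Step 4: tiny items.* If there are tiny items, there are exactly $1/\varepsilon$ large ones. Delete the cheapest large item, losing at most an $\varepsilon$ fraction of the profit of $S$. It contained a square of side $s/\rho=n\delta$ around its center. Put the tiny items in a row in this square, with consecutive centers $\delta$ apart. Their coordinates require only a bounded number of further operations. $\square$

**Theorem 4.4.** *For fixed $k$ and $\rho$, GSLP with free centers and $\rho$-fat polygonal items of at most $k$ formats has a deterministic PTAS. In particular, there is a PTAS for packing weighted axis-parallel squares of arbitrary sizes into a polygon with holes, or into boxes of different dimensions.*

*Proof.* List all points with $c$-simple coordinates and apply Theorem 3.7. By Theorem 4.3, this restriction loses at most $3\varepsilon\,\mathrm{OPT}$. Squares form one format with $\rho=1$, and a collection of boxes is a screen with several components. $\square$

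Media can often be displayed slightly below their nominal size. In that case the bound on the number of formats can be dropped for rectangles.

**Corollary 4.5.** *Fix $\rho$ and $\varepsilon$. Consider axis-parallel rectangles of aspect ratio at most $\rho$, with listed or free centers. One can find in polynomial time a layout of the items scaled by $1-\varepsilon$ whose profit is at least $1-\varepsilon$ times the optimum for the unscaled items.*

*Proof.* Shorten the longer side of each rectangle until its aspect ratio is a power of $1+\varepsilon$. This leaves at most $2\log_{1+\varepsilon}\rho+1$ formats and does not decrease the optimum. Each new rectangle contains the original one scaled by $1-\varepsilon$. Apply Theorem 3.7 or 4.4. $\square$

## 5. CONCLUSIONS AND FUTURE WORKS

For fat convex items of boundedly many formats, screen layouts can be approximated arbitrarily well in polynomial time. This holds with arbitrary profits, disjoint conflict sets and a polygonal screen with holes. The centers may be listed arbitrarily or, for polygonal items, left free. For fat polygonal items, Theorem 4.3 also answers the question of how to choose the centers: polynomially many suffice to come within $\varepsilon$ of free placement.

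### 5.1. Future works

The results are theoretical. The exponents are large, especially in Section 4, and no experiments were performed. Theorem 2.1(c) rules out a fixed exponent for listed centers unless FPT = W[1], but it does not do so for squares with free centers. Smaller sets of centers would also be of direct use in the integer programs of [14].

### 5.2. Some generalizations of the problem

The schemes do not cover rotations, disks with free centers, or a grid with exponentially many points specified only by its spacing. For disks, Lemma 4.2 would need a version for polynomial inequalities. Rectangles of unbounded aspect ratio are not covered either. Fatness enters Theorem 3.7 only through Lemma 3.3, so any other class of shapes admitting such programs would inherit that theorem.

## REFERENCES

- [1] P. Acharya, S. Bhore, A. Gupta, A. Khan, B. Mondal and A. Wiese, Approximation schemes for geometric knapsack for packing spheres and fat objects. arXiv:2404.03981 (2024).
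- [2] E. Bamas, S. Li and L. Rohwedder, Randomized rounding over dynamic programs. arXiv:2511.03490 (2025).
- [3] N. Bansal, A. Caprara, K. Jansen, L. Prädel and M. Sviridenko, A structural lemma in 2-dimensional packing, and its implications on approximability. In: Proc. ISAAC (2009) 77–86.
- [4] N. Bansal, J.R. Correa, C. Kenyon and M. Sviridenko, Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Math. Oper. Res.* **31** (2006) 31–49.
- [5] D. Blackwell, An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** (1956) 1–8.
- [6] V.G. Chagas, E. Dell'Arriva and F.K. Miyazawa, A framework for efficient approximation schemes on geometric packing problems of $d$-dimensional fat objects. arXiv:2405.00246 (2024).
- [7] T.M. Chan, Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms* **46** (2003) 178–189.
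- [8] C. Chekuri and S. Khanna, A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* **35** (2005) 713–728.
- [9] N. Christofides and C. Whitlock, An algorithm for two-dimensional cutting problems. *Oper. Res.* **25** (1977) 30–44.
- [10] E.G. Coffman, M.R. Garey, D.S. Johnson and R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.* **9** (1980) 808–826.
- [11] Z. Dvořák and J.-S. Sereni, On fractional fragility rates of graph classes. *Electron. J. Combin.* **27** (2020) P4.9.
- [12] T. Erlebach, K. Jansen and E. Seidel, Polynomial-time approximation schemes for geometric intersection graphs. *SIAM J. Comput.* **34** (2005) 1302–1323.
- [13] W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* **1** (1981) 349–355.
- [14] P.H. González, G. Amorim, U.S. Souza, I. Morais, J. dos Santos, V. de A. Guimarães and G.M. Ribeiro, Designing screen layout in multimedia applications through integer programming and metaheuristic. *RAIRO-Oper. Res.* **55** (2021).
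- [15] D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32** (1985) 130–136.
- [16] K. Jansen, A. Khan, M. Lira and K.V.N. Sreenivas, A PTAS for packing hypercubes into a knapsack. In: Proc. ICALP (2022).
- [17] K. Jansen and R. Solis-Oba, A polynomial time approximation scheme for the square packing problem. In: Proc. IPCO (2008) 184–198.
- [18] D. Marx, Efficient approximation schemes for geometric problems? In: Proc. ESA (2005) 448–459.
- [19] A near linear EPTAS for square packing in polygonal domains. Preprint, arXiv:2612.49140.
- [20] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources. In: Proc. FOCS (2000) 86–92.
- [21] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* **3** (2007) 103–128.
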